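\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setlist[enumerate]{label=\normalfont(\alph*),itemsep=2pt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cent}{cent}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ZP}{\mathcal{Z}_p(\Pi)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Widths and Chebyshev Center Sets for Matrix Ellipsoids Induced by Quadratic Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
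This paper concerns real matrix ellipsoids, that is, nonempty solution sets of one quadratic matrix inequality (QMI) with a negative definite quadratic term. Distances are measured in an arbitrary unitarily invariant norm. For such sets, Shakouri, van Waarde, and Camlibel found one Chebyshev center, the Chebyshev radius, and the diameter. We extend their theorem in two directions. First, the center is replaced by a $k$-dimensional affine subspace, and the diameter by the diameter that remains after $k$ continuous scalar measurements. For every $k$, a formula involving rook placements determines both resulting \emph{widths} within a factor of $2$, and within $2^{1/s}$ for the Schatten $s$-norm. The formula is exact under an explicit gap condition, which includes the known case $k=0$. Second, we determine the affine hull of the set of \emph{all} Chebyshev centers and decide exactly when the center is unique. For Ky Fan and Schatten norms, this set itself is obtained in closed form. Consequences for data-driven modeling are also discussed.
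\end{abstract}

\section{Introduction}

Quadratic matrix inequalities (QMIs) are a standard description of uncertainty in data-driven control. If the noise obeys an energy bound, then the linear systems that explain a given experiment form the solution set of a QMI \cite{vWCM,vWCET}. For sufficiently rich data this set is a matrix ellipsoid. The geometry of such uncertainty sets continues to be studied, for instance in experiment design \cite{SvWC26} and in the approximation of Minkowski sums \cite{KS}.

A \emph{Chebyshev center} of a set is an estimate with the least worst-case error, and that error is the \emph{Chebyshev radius}. Shakouri, van Waarde, and Camlibel \cite{SvWC} showed that the center of symmetry of a matrix ellipsoid is a Chebyshev center, and they computed the radius and the diameter for every unitarily invariant norm. Two questions remain. The radius is only the first of a sequence of \emph{widths}, which measure the error that is left when $k$ parameters may be tuned or $k$ further numbers may be measured. What are the other widths? Moreover, the center is shown to be unique in \cite{SvWC} only for strictly convex norms. What are the other centers for, say, the spectral, nuclear, and Ky Fan norms?

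The widths of an ellipsoid in Euclidean space are its semi-axes, and those of a box in $\ell_s$-norms were found by Pietsch and Stesin; see \cite{Pinkus}. Less is known for matrices. The widths of Schatten balls in Schatten norms were studied by Hinrichs, Prochno, and Vyb\'iral \cite{HPV} and by Prochno and Strzelecki \cite{PS}. These works cover the spectral-norm ball, which is the matrix ellipsoid with equal axes. Anoussis, Felouzis, and Todorov \cite{AFT} allow unequal axes, but study the decay of the corresponding $s$-numbers in the operator norm only. As for centers, containment of a matrix ellipsoid in a spectral-norm ball can be tested by Petersen's lemma \cite{Petersen} or by the matrix S-lemma \cite{vWCET}. These tools rely on the ball being QMI-induced. We are not aware of an earlier answer to either question for general matrix ellipsoids and general unitarily invariant norms.

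In this paper, we enclose every width of a matrix ellipsoid between two explicit numbers whose ratio is at most $2$, whatever the dimensions, the axes, and the unitarily invariant norm (Theorem~\ref{th:widths}). The two numbers coincide under a gap condition. This happens at both ends of the sequence, where they equal the Chebyshev radius and the inner radius computed in \cite{SvWC}. We then show that the set of Chebyshev centers lies between two homothetic copies of an explicit degenerate matrix ellipsoid (Theorem~\ref{th:centers}). This gives its dimension for every unitarily invariant norm. The two copies coincide for Ky Fan and Schatten norms. For other cases, we do not claim exact values of the widths or an exact description of the centers.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:main} states and proves the two theorems, Section~\ref{sec:app} interprets them for data-driven modeling, and Section~\ref{sec:con} lists what is left open.

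\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We work in $\R^{p\times q}$ and put $n\coloneqq\min\{p,q\}$. When used for indices, $[a,b]$ is the set of integers from $a$ to $b$. Cardinality is denoted by $\#$, the Euclidean vector norm by $\|\cdot\|$, the Frobenius norm by $|\cdot|_{\rm F}$, the entrywise product by $\circ$, and the standard basis vectors by $e_i$. The cone of nonnegative, nonincreasing vectors is $\R^n_\downarrow$, and $\sigma(M)$ lists the singular values of $M$ in nonincreasing order. For symmetric $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues by zero. The set of contractions is
\[
\cS\coloneqq\{S\in\R^{p\times q}:\sigma_1(S)\le1\}.
\]
For nonnegative vectors, $z\prec_w z'$ means that, for each $j$, the sum of the $j$ largest entries of $z$ is at most that of $z'$.

\subsection{Centers, radii, and diameters of sets}

Fix a norm $|\cdot|$, a nonempty compact set $\cX\subset\R^{p\times q}$, and an integer $k\ge0$. We consider the widths
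\begin{align*}
\rad_k\cX&\coloneqq\inf_{\mathcal A}\ \max_{X\in\cX}\ \min_{C\in\mathcal A}|X-C|,\\
\diam_k\cX&\coloneqq\inf_{f}\ \max\{|X_1-X_2|:X_1,X_2\in\cX,\ f(X_1)=f(X_2)\}.
\end{align*}
Here $\mathcal A$ ranges over the affine subspaces of dimension at most $k$, and $f$ over the continuous maps $\cX\to\R^k$. Thus $\rad_0\cX$ is the Chebyshev radius and $\diam_0\cX$ is the diameter. For a convex set with $\cX=-\cX$, the number $\rad_k\cX$ is the Kolmogorov width, and restricting $f$ to linear maps turns $\frac12\diam_k\cX$ into the Gelfand width \cite{Pinkus}. The Chebyshev centers form the convex set
\[
\cent\cX\coloneqq\{C\in\R^{p\times q}:|X-C|\le\rad_0\cX\text{ for all }X\in\cX\}.
\]

\subsection{Sets induced by quadratic matrix inequalities}

Following \cite{SvWC}, let $\pmb\Pi^-_{q,p}$ consist of the symmetric matrices $\Pi$, with diagonal blocks $\Pi_{11}$ and $\Pi_{22}$ of sizes $q$ and $p$, such that $\Pi_{22}<0$ and $\Pi|\Pi_{22}\coloneqq\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}\ge0$. For such $\Pi$, put
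\[
\hat Z\coloneqq-\Pi_{22}^{-1}\Pi_{21},\qquad L\coloneqq(-\Pi_{22})^{-1/2},\qquad R\coloneqq(\Pi|\Pi_{22})^{1/2}.
\]
By \cite[Thm.~3.3]{vWCET}, the induced set is
\begin{equation}\label{eq:param}
\ZP\coloneqq\left\{Z\in\R^{p\times q}:\begin{bmatrix}I\\Z\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}I\\Z\end{bmatrix}\ge0\right\}=\hat Z+L\cS R.
\end{equation}
Throughout, we write
\[
l\coloneqq\sigma(L),\qquad r\coloneqq\sigma(R),\qquad h\coloneqq\rank R,\qquad x\coloneqq(l_1r_1,\ldots,l_nr_n).
\]
We also use a standard membership test. For matrices $A,B,C$ of compatible sizes,
\begin{equation}\label{eq:member}
C=AKB\text{ for some }K\text{ with }\sigma_1(K)\le1
\iff u^\top Cv\le\|A^\top u\|\,\|Bv\|\text{ for all }u,v.
\end{equation}
Indeed, the right-hand side says that $(A^\top u,Bv)\mapsto u^\top Cv$ is a well-defined bilinear form of norm at most one, and $K$ is its extension by zero.

\subsection{Unitarily invariant norms}

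From now on $|M|=g(\sigma(M))$, where $g$ is a symmetric gauge function, i.e., a norm on $\R^n$ invariant under permutations and sign changes. These are precisely the unitarily invariant norms. The following facts can be found in \cite{Bhatia,MOA}.

\begin{proposition}\label{prop:maj}
Let $z,z'\in\R^n$ be nonnegative.
\begin{enumerate}
\item If $z\prec_wz'$, then $g(z)\le g(z')$.
\item If $z,z'\in\R^n_\downarrow$ and $z_1\cdots z_j\le z'_1\cdots z'_j$ for all $j$, then $z\prec_wz'$.
\item If $A\in\R^{p\times p}$, $B\in\R^{q\times q}$, and $S\in\cS$, then $\sigma(ASB)\prec_w(\sigma_i(A)\sigma_i(B))_{i=1}^n$.
\end{enumerate}
\end{proposition}

The result that we extend reads as follows.

\begin{proposition}[{\cite[Sec.~3]{SvWC}}]\label{prop:source}
If $\Pi\in\pmb\Pi^-_{q,p}$, then $\hat Z\in\cent\ZP$ and
\[
\rad_0\ZP=\tfrac12\diam_0\ZP=g(x).
\]
\end{proposition}

For $z\in\R^n_\downarrow$, let $z^{(2)}$ consist of the first $n$ entries of $(z_1,z_1,z_2,z_2,\ldots)$, and define
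\[
\kappa\coloneqq\max\{g(z^{(2)})/g(z):z\in\R^n_\downarrow,\ z\ne0\}.
\]
Splitting $z^{(2)}$ into its odd and even positions shows that $\kappa\le2$. For the Schatten $s$-norm, $\kappa\le2^{1/s}$.

\subsection{Rook placements and Young diagrams}

Consider the grid $G\coloneqq[1,p]\times[1,h]$, and give the cell $(a,b)$ the \emph{weight} $l_ar_b$. A \emph{placement} $\pi$ is a set of cells, called rooks, no two of which share a row or a column. The weights of its rooks, sorted and padded with zeros, form a vector $y(\pi)\in\R^n_\downarrow$. The \emph{hook} of a rook $(a,b)$ consists of the cells $(a,b')$ with $b'\ge b$ and $(a',b)$ with $a'\ge a$. No cell of a hook weighs more than its rook. We denote the union of the hooks of $\pi$ by $H(\pi)$ and put $D(\pi)\coloneqq G\setminus H(\pi)$. This is the Rothe diagram of a partial permutation \cite[Ch.~15]{MS}.

A \emph{Young diagram} is a set $\lambda\subseteq G$ that contains $[1,a]\times[1,b]$ whenever it contains $(a,b)$. It defines a placement $\pi_\lambda$ by a greedy rule: for $a=1,\ldots,p$, put a rook on the leftmost cell of row $a$ that lies outside $\lambda$ and in a column not yet used, if there is such a cell. The hooks of these rooks avoid $\lambda$ and cover all other cells, so $D(\pi_\lambda)=\lambda$. Induction on the rows shows that $\pi_\lambda$ is the only placement with this diagram.

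\section{Main results}\label{sec:main}

For an integer $k\ge0$, define
\begin{align*}
\alpha_k&\coloneqq\min\{g(y(\pi)):\pi\text{ is a placement with }\#D(\pi)\le k\},\\
\beta_k&\coloneqq\min\{g(y(\pi_\lambda)):\lambda\text{ is a Young diagram with }\#\lambda\le k\}.
\end{align*}
List the cells $(a,b)$ by nonincreasing weight, giving priority to smaller $a+b$ in case of ties. Let $\tau_1\ge\cdots\ge\tau_{ph}$ be their weights and put $\tau_0\coloneqq\infty$. The first $k$ cells form a Young diagram $\lambda_k$. Our first theorem describes all widths of a matrix ellipsoid in these terms.

\begin{theorem}\label{th:widths}
Let $\Pi\in\pmb\Pi^-_{q,p}$, let the norm be unitarily invariant, and let $k\ge0$. Let $\rho_k$ denote either $\rad_k\ZP$ or $\frac12\diam_k\ZP$. Then:
\begin{enumerate}
\item $\alpha_k\le\rho_k\le\beta_k\le\kappa\,\alpha_k\le2\alpha_k$.
\item If $k<ph$ and $g(y(\pi_{\lambda_k}))\le\tau_k\,g(e_1)$, then $\alpha_k=\rho_k=\beta_k=g(y(\pi_{\lambda_k}))$.
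\item Let $\lambda$ attain $\beta_k$, and let $u_a$ and $v_b$ be orthonormal eigenvectors of $L$ and $R$ for $l_a$ and $r_b$. The bound $\rho_k\le\beta_k$ is met by the affine subspace and the linear map
\[
\mathcal A=\hat Z+\operatorname{span}\{u_av_b^\top:(a,b)\in\lambda\},\qquad f(Z)=(u_a^\top Zv_b)_{(a,b)\in\lambda}.
\]
\end{enumerate}
\end{theorem}

Since $f$ is linear, the Gelfand widths obey the same bounds. The gap condition in (b) holds for $k=0$. There the rooks lie on the diagonal, and we recover the formula $g(x)$ of Proposition~\ref{prop:source}. It also holds for $k=ph-1$, where there is a single rook $(p,h)$. The value $l_pr_hg(e_1)$ obtained there is the inner radius found in \cite{SvWC}. For the spectral norm the condition holds for every $k<ph$, and $\rho_k=\tau_{k+1}$.

If $L=R=I_n$ and $k<n^2$, then $\alpha_k$ and $\beta_k$ are the values of $g$ at vectors with $n-\lfloor\sqrt k\rfloor$ and $n-\lfloor k/n\rfloor$ ones, respectively. For Gelfand widths, the two bounds in this special case follow from \cite[Lem.~2.3 and proof of Prop.~3.1]{HPV}.

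As an example of the role of the norm, let $d\ge2$, $p=d+1$, $k=d^2+d$, and $q=k+1$. Take $l=(2d,1,\ldots,1)$, and let $r$ consist of $d$ ones followed by entries $1/d$. The diagram $\lambda_k$ lies in the first row and is optimal for the spectral norm. In the nuclear norm it yields $d+2$, whereas the diagram formed by the first $d$ columns yields $3$. Hence selecting the $k$ longest axes can be arbitrarily far from optimal.

The proof of Theorem~\ref{th:widths} rests on four lemmas. In the first three, we assume that $L=\diag(l)$ and $R=\diag(r)$ are positive definite, so that $h=q$. For $\rank Y\ge j$, put
\[
\varphi_j(t,Y)\coloneqq\sum_{i=1}^j\log\sigma_i(L^tYR^t),\qquad
\psi_j(t,Y)\coloneqq\frac{\varphi_j(t,Y)-\varphi_j(0,Y)}{t}.
\]
For $\Omega\subseteq G$, let $\mu_j(\Omega)$ be the largest product of weights of a placement of $j$ rooks in $\Omega$, or zero if there is none. Let $P_\pi$ be the $0$--$1$ matrix with support $\pi$. Let $\mathcal O_\pi$ be the set of matrices $T_1P_\pi T_2$ with $T_1$ lower triangular, $T_2$ upper triangular, and both invertible.

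The first lemma contains a version of Horn's product inequality for matrices with prescribed zeros. Optimal assignments play a related role in the eigenvalue bounds of \cite{AGM}.

\begin{lemma}\label{lem:convex}
Let $Y\in\R^{p\times q}$ and $j\in[1,n]$.
\begin{enumerate}
\item If $\rank Y\ge j$, then $\varphi_j(\cdot,Y)$ is convex on $\R$. Hence $\psi_j(t,Y)$ is nondecreasing in $t>0$.
\item If $Y$ vanishes outside $\Omega$, then $\prod_{i\le j}\sigma_i(LYR)\le\mu_j(\Omega)\prod_{i\le j}\sigma_i(Y)$.
\item If $Y\in\mathcal O_\pi$ and $j\le\#\pi$, then $\lim_{t\to\infty}\psi_j(t,Y)=\sum_{i\le j}\log y_i(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix of all $j\times j$ minors of $M$ has spectral norm $\sigma_1(M)\cdots\sigma_j(M)$. For $M=L^zYR^z$, this matrix is an entire function of $z$. Its norm is $\exp\varphi_j(\operatorname{Re}z,Y)$, because imaginary powers of $L$ and $R$ are unitary. The three-lines theorem gives the convexity.

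(b) We may assume that $\rank Y\ge j$, since otherwise both sides vanish. If the $j\times j$ minor of $Y$ on rows $I$ and columns $J$ is nonzero, then $\Omega$ contains a placement with exactly these rows and columns. Thus $0<\prod_{a\in I}l_a\prod_{b\in J}r_b\le\mu_j(\Omega)$. Consequently, every $j\times j$ minor of $L^tYR^t$ is $O(\mu_j(\Omega)^t)$ as $t\to\infty$. By (a),
\[
\psi_j(1,Y)\le\lim_{t\to\infty}\psi_j(t,Y)\le\log\mu_j(\Omega).
\]

(c) Write
\[
L^tYR^t=(L^tT_1L^{-t})(L^tP_\pi R^t)(R^{-t}T_2R^t).
\]
Since $l$ and $r$ are nonincreasing, triangularity implies that the outer factors and their inverses are bounded for $t\ge0$. The middle factor has singular values $y_i(\pi)^t$. Therefore $\varphi_j(t,Y)=t\sum_{i\le j}\log y_i(\pi)+O(1)$.
\end{proof}

The second lemma evaluates $\mu_j$. Part (c) uses the shifting technique of extremal set theory \cite{Frankl}.

\begin{lemma}\label{lem:comb}
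The following statements hold.
\begin{enumerate}
\item For every placement $\pi$ and every $j\in[1,n]$, we have $\mu_j(H(\pi))\le\prod_{i\le j}y_{\lceil i/2\rceil}(\pi)$.
\item For every Young diagram $\lambda$ and every $j\in[1,n]$, we have $\mu_j(G\setminus\lambda)=\prod_{i\le j}y_i(\pi_\lambda)$.
\item For every $\Omega\subseteq G$, there is a Young diagram $\lambda$ with $\#\lambda=\#(G\setminus\Omega)$ such that $\mu_j(G\setminus\lambda)\le\mu_j(\Omega)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A placement $\nu\subseteq H(\pi)$ has at most two cells in each hook. Covering its $i$ heaviest cells therefore takes at least $\lceil i/2\rceil$ hooks. The rook of each of these hooks weighs at least $y_i(\nu)$. Hence $y_i(\nu)\le y_{\lceil i/2\rceil}(\pi)$.

(b) Put $y=y(\pi_\lambda)$. The inequality ``$\ge$'' holds because $\pi_\lambda\subseteq G\setminus\lambda$. For the converse, fix $\tau>0$ and let $F(a,b)\coloneqq\max\{0,\log(l_ar_b/\tau)\}$. This function is nonnegative and nonincreasing in each variable. Convexity of $\max\{0,\cdot\}$ gives
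\[
F(a,b)+F(a',b')\ge F(a,b')+F(a',b)\qquad(a<a',\ b<b').
\]
We claim that $\pi_\lambda$ maximizes the sum of $F$ over the placements in $G\setminus\lambda$. Let $\nu$ be such a placement, and let $a$ be the first row in which it differs from $\pi_\lambda$. By the greedy rule, $\pi_\lambda$ has a rook $(a,b)$ in this row. The placement $\nu$ may contain a rook $(a,b')$ with $b'>b$ and a rook $(a',b)$ with $a'>a$. Remove those that are present and insert $(a,b)$. If both were present, also insert $(a',b')$, which is outside $\lambda$. The sum of $F$ does not decrease, and the new placement agrees with $\pi_\lambda$ in the first $a$ rows. Repeating this step proves the claim.

For a placement $\nu\subseteq G\setminus\lambda$ of $j$ rooks, it follows that
\[
\prod_{(a,b)\in\nu}l_ar_b\le\tau^j\prod_{i=1}^n\max\{1,y_i/\tau\}.
\]
As $\tau$ decreases to $y_j$, the right-hand side tends to $y_1\cdots y_j$, also when $y_j=0$.

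(c) Let $J$ and $J'$ be the sets of columns that $\Omega$ occupies in rows $a$ and $a+1$. Replace them by $J\cap J'$ and $J\cup J'$, respectively. This preserves $\#\Omega$. A placement that lies in the new set but not in $\Omega$ contains a rook $(a+1,b)$ with $b\in J\setminus J'$. Interchanging its rows $a$ and $a+1$ produces a placement in $\Omega$. The product of weights is either unchanged or multiplied by $l_a/l_{a+1}\ge1$. Thus the replacement does not increase any $\mu_j$. The same holds for adjacent columns.

Each replacement that changes $\Omega$ increases $\sum_{(a,b)\in\Omega}(a+b)$. After finitely many steps we therefore reach a set that is fixed by all replacements. Its complement is a Young diagram.
\end{proof}

The third lemma is the main step. It maps a $k$-sphere into the part of $L\cS R$ where the norm is at least almost $\alpha_k$. The construction is inspired by the description of Bruhat cells through flows on flag manifolds \cite{DKV}.

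\begin{lemma}\label{lem:sphere}
Let $k<pq$ and $\varepsilon>0$. There exist a $(k+1)$-dimensional Euclidean space with unit sphere $\cW$ and a continuous odd map $\Psi:\cW\to L\cS R$ such that $|\Psi(Y)|\ge e^{-\varepsilon}\alpha_k$ for all $Y\in\cW$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sphere.} By Gaussian elimination without interchanges, every matrix belongs to some $\mathcal O_\pi$; see also \cite[Ch.~15]{MS}. The orbit map $(T_1,T_2)\mapsto T_1P_\pi T_2$ has constant rank. The range of its derivative at $(I,I)$ consists of the matrices $A_1P_\pi+P_\pi A_2$ with $A_1$ lower and $A_2$ upper triangular. These are exactly the matrices supported in $H(\pi)$. Hence $\mathcal O_\pi$ is a semialgebraic cone of dimension $pq-\#D(\pi)$.

Put $d=pq-k-1$. Let $\mathcal N$ be the set of matrices of Frobenius norm one that lie in some $\mathcal O_\pi$ with $\#D(\pi)>k$. It has dimension at most $d-1$, and it is empty if $d=0$. Consider the pairs $(Y,\Lambda)$ where $Y\in\mathcal N$, the map $\Lambda:\R^{p\times q}\to\R^d$ is linear, and $\Lambda(Y)=0$. They form a semialgebraic set of dimension at most $d-1+d(pq-1)<dpq$. Thus some $\Lambda$ has no zero in $\mathcal N$. Let $\cW$ be the Frobenius unit sphere of a $(k+1)$-dimensional subspace of $\ker\Lambda$. Then every $Y\in\cW$ lies in some $\mathcal O_\pi$ with $\#D(\pi)\le k$.

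\emph{Step 2: the map.} For $t>0$, let $\cW_t$ be the set of $Y\in\cW$ for which there is a placement $\pi$ with $\#D(\pi)\le k$ and
\begin{equation}\label{eq:Wt}
2^t\sigma_j(Y)>1,\qquad\psi_j(t,Y)>\sum_{i\le j}\log y_i(\pi)-\varepsilon\qquad\text{for all }j\le\#\pi.
\end{equation}
These sets are open in $\cW$. They increase with $t$ by Lemma~\ref{lem:convex}(a), and they cover $\cW$ by Step~1 and Lemma~\ref{lem:convex}(c). By compactness, we can fix $t$ with $\cW_t=\cW$. Define
\[
M(Y)\coloneqq\Big(\frac{2}{l_pr_q}\Big)^{t}L^tYR^t,
\]
so that $\sigma_j(M(Y))\ge2^t\sigma_j(Y)$. Let $S(Y)$ be obtained from $M(Y)$ by replacing each singular value $\sigma_i$ by $\min\{\sigma_i,1\}$. This operation is the Euclidean projection onto $\cS$, so it is continuous and odd. Put $\Psi(Y)\coloneqq LS(Y)R$.

\emph{Step 3: the estimate.} Fix $Y\in\cW$, a placement $\pi$ as in \eqref{eq:Wt}, and $j\le\#\pi$. Write $M=M(Y)$ and $S=S(Y)$. Let the columns of $U$ and $V$ be the first $j$ left and right singular vectors of $M$. They are also leading singular vectors of $S$, with singular values equal to one. Set
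\[
\gamma\coloneqq\tr(U^\top(\log L)U)+\tr(V^\top(\log R)V).
\]
For $N\in\{M,S\}$ we have $NV=U\Sigma$ and $U^\top N=\Sigma V^\top$, where $\Sigma=\diag(\sigma_1(N),\ldots,\sigma_j(N))$. The function $\xi\mapsto\log\det(U^\top L^\xi NR^\xi V)$ is smooth near zero. It is bounded above by $\varphi_j(\xi,N)$, with equality at $\xi=0$. Its derivative at zero is
\[
\tr\big(\Sigma^{-1}U^\top(\log L)NV\big)+\tr\big(\Sigma^{-1}U^\top N(\log R)V\big)=\gamma.
\]
Hence $\gamma$ is a subgradient of the convex function $\varphi_j(\cdot,N)$ at zero:
\[
\varphi_j(\xi,N)\ge\varphi_j(0,N)+\gamma\xi\qquad\text{for all }\xi\in\R.
\]
The choice $N=M$, $\xi=-t$ gives $\gamma\ge\psi_j(t,Y)$. The choice $N=S$, $\xi=1$ gives $\varphi_j(1,S)\ge\gamma$. Together with \eqref{eq:Wt}, these inequalities imply
\[
\prod_{i\le j}\sigma_i(\Psi(Y))\ge\prod_{i\le j}\big(e^{-\varepsilon}y_i(\pi)\big).
\]
For $j>\#\pi$ the same inequality is trivial. Proposition~\ref{prop:maj} now yields $|\Psi(Y)|\ge e^{-\varepsilon}g(y(\pi))\ge e^{-\varepsilon}\alpha_k$.
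\end{proof}

The fourth lemma is the classical antipodal argument for widths \cite{Pinkus,DHM}. It uses the Borsuk--Ulam theorem: a continuous odd map from a $k$-sphere to $\R^k$ has a zero.

\begin{lemma}\label{lem:BU}
Let $\Psi$ be a continuous odd map from a $k$-sphere into a compact set $\cX$, with $|\Psi(Y)|\ge\rho$ for all $Y$. Then $\rad_k\cX\ge\rho$ and $\diam_k\cX\ge2\rho$.
\end{lemma}

\begin{proof}
For continuous $f:\cX\to\R^k$, the odd map $Y\mapsto f(\Psi(Y))-f(-\Psi(Y))$ has a zero. This proves the second inequality.

For the first, let $\mathcal A=C+\cV$ with $\cV$ a subspace of dimension at most $k$. Choose $c$ with $|\cdot|_{\rm F}\le c|\cdot|$. For $\delta>0$, the norm $|\cdot|_\delta\coloneqq|\cdot|+\delta|\cdot|_{\rm F}$ is strictly convex, so its nearest-point map onto $\cV$ is continuous and odd. Thus some $X=\Psi(Y)$ has nearest point zero. For all $C_1,C_2\in\mathcal A$,
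\[
\rho\le|X|_\delta\le\big|X-\tfrac12(C_1-C_2)\big|_\delta\le\tfrac12(1+c\delta)\big(|X-C_1|+|{-X}-C_2|\big).
\]
Therefore one of $\pm X\in\cX$ has distance at least $\rho/(1+c\delta)$ from $\mathcal A$. Now let $\delta\to0$.
\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem~\ref{th:widths}]
By \eqref{eq:param}, a translation and orthogonal changes of coordinates reduce the problem to $\cX=L\cS R$ with $L=\diag(l)$ and $R=\diag(r)$. If $k\ge ph$, all quantities vanish; take $\lambda=G$. So let $k<ph$. The last $q-h$ columns vanish on $\cX$, and setting these columns to zero does not increase the norm of any matrix. Deleting them therefore changes none of $\rho_k,\alpha_k,\beta_k$, and it does not increase $\kappa$. Hence we may assume that $h=q$.

Lemmas~\ref{lem:sphere} and~\ref{lem:BU}, with $\varepsilon\to0$, give $\rho_k\ge\alpha_k$.

Next, let $\lambda$ attain $\beta_k$ and put $y=y(\pi_\lambda)$. By Lemma~\ref{lem:convex}(b), Lemma~\ref{lem:comb}(b), and Proposition~\ref{prop:maj}(b),
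\begin{equation}\label{eq:key}
\sigma(LYR)\prec_wy\circ\sigma(Y)\qquad\text{whenever }Y\text{ vanishes on }\lambda.
\end{equation}
If $X_1,X_2\in\cX$ agree on $\lambda$, then $X_1-X_2=2LYR$ for a contraction $Y$ that vanishes on $\lambda$. Thus $|X_1-X_2|\le2g(y)$. For the radius, let $\cV$ be the space of matrices supported in $\lambda$, and let $X=LSR\in\cX$. By the Hahn--Banach theorem, the distance from $X$ to $\cV$ equals $\tr(Y^\top X)$ for some $Y$ that vanishes on $\lambda$ and has dual norm at most one. By \eqref{eq:key},
\[
\tr(Y^\top X)=\tr\big((LYR)^\top S\big)\le\sum_i\sigma_i(LYR)\le\sum_iy_i\sigma_i(Y)\le g(y).
\]
The last step pairs $Y$ with the matrix that has singular values $y$ and the singular vectors of $Y$. This proves (c) and $\rho_k\le\beta_k$.

Now let $\pi$ attain $\alpha_k$, and apply Lemma~\ref{lem:comb}(c) to $H(\pi)$. We obtain a Young diagram $\lambda'$ with $\#\lambda'\le k$ such that, for all $j$,
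\[
\prod_{i\le j}y_i(\pi_{\lambda'})=\mu_j(G\setminus\lambda')\le\mu_j(H(\pi))\le\prod_{i\le j}y_{\lceil i/2\rceil}(\pi).
\]
Hence $\beta_k\le g(y(\pi)^{(2)})\le\kappa\alpha_k$, which completes (a).

For (b), consider any $\pi$ with $\#D(\pi)\le k$. If $\lambda_k\subseteq D(\pi)$, the two sets are equal, and so $\pi=\pi_{\lambda_k}$. Otherwise a hook of $\pi$ contains a cell of $\lambda_k$, and
\[
g(y(\pi))\ge\tau_kg(e_1)\ge g(y(\pi_{\lambda_k})).
\]
Therefore $\alpha_k\ge g(y(\pi_{\lambda_k}))\ge\beta_k$.
\end{proof}

The factor in $\rho_k\le\kappa\alpha_k$ cannot be lowered in general. Take $L=R=I_2$ and $k=1$. The placement $\{(1,1)\}$ gives $\alpha_1=g(1,0)$. The rotation matrices form a circle in $\cS$, so Lemma~\ref{lem:BU} gives $\rho_1=g(1,1)=\kappa\alpha_1$. For the Schatten $s$-norm, the ratio is exactly $2^{1/s}$.

\medskip

We turn to the Chebyshev centers. For $j\in[1,n]$, define
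\[
L_j\coloneqq\big((l_j^2I-L^2)_+\big)^{1/2},\qquad R_j\coloneqq\big((r_j^2I-R^2)_+\big)^{1/2},\qquad\cC_j\coloneqq L_j\cS R_j.
\]
The relevant index is the last entry of $x$ to which the norm is sensitive:
\[
m\coloneqq\max\{i\in[1,n]:g(x+te_i)>g(x)\text{ for all }t>0\}.
\]
The index $i=1$ always qualifies. This is clear if $x=0$, and otherwise it follows from $(1+\delta)x\prec_wx+te_1$ for small $\delta>0$. Finally, let
\[
\bar x\coloneqq(x_1,\ldots,x_m,x_m,\ldots,x_m)\in\R^n_\downarrow,\qquad
\theta\coloneqq\max\{t:0\le t\le1,\ g(x+t(\bar x-x))=g(x)\}.
\]

\begin{theorem}\label{th:centers}
Let $\Pi\in\pmb\Pi^-_{q,p}$ and let the norm be unitarily invariant. Then:
\begin{enumerate}
\item $\theta>0$ and $\hat Z+\theta\,\cC_m\subseteq\cent\ZP\subseteq\hat Z+\cC_m$.
\item The set $\cent\ZP$ has affine hull $\hat Z+L_m\R^{p\times q}R_m$ and dimension
\[
\#\{a:l_a<l_m\}\cdot\#\{b:r_b<r_m\}.
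\]
In particular, the center is unique if and only if $l_m=l_p$ or $r_m=r_q$.
\item If $|M|=\big(\sum_{i=1}^jw_i\sigma_i(M)^s\big)^{1/s}$ with $j\in[1,n]$, $1\le s<\infty$, and $w_1\ge\cdots\ge w_j>0$, then
\[
\cent\ZP=\hat Z+\cC_j.
\]
\end{enumerate}
\end{theorem}

Part (c) covers the spectral norm and all Ky Fan norms. Since $L_n=0$ or $R_n=0$, it also shows that the center is unique for the Schatten $s$-norm whenever $s<\infty$. This includes the nuclear norm, which is not strictly convex if $n\ge2$.

The factor $\theta$ cannot be enlarged in general. If $L=R=\diag(l)$, then $C=\diag(\bar x-x)$ lies in $\cC_m$, and $|tC+L^2|>g(x)$ for $\theta<t\le1$. For instance, $x=(1,\frac14)$ and $g(z)=\max\{\|z\|_\infty,\frac23\|z\|_1\}$ give $\theta=\frac13$.

The proof of Theorem~\ref{th:centers} needs one lemma on the index $m$.

\begin{lemma}\label{lem:gauge}
Let $x^0\coloneqq(x_1,\ldots,x_m,0,\ldots,0)$.
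\begin{enumerate}
\item $g(x+z)=g(x)$ for all sufficiently small nonnegative $z$ with $z_1=\cdots=z_m=0$.
\item $g(x^0+te_m)>g(x)$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $i>m$ there is $t_i>0$ with $g(x+t_ie_i)=g(x)$. For small $z$, the vector $x+z$ is a convex combination of $x$ and these points. Hence $g(x+z)\le g(x)$, and monotonicity gives equality.

(b) By (a), the vector $x^1=x+\delta(x-x^0)$ satisfies $g(x^1)=g(x)$ for some $\delta>0$. The definition of $m$ then gives
\[
(1+\delta)g(x)<g\big((1+\delta)x+\delta te_m\big)=g\big(x^1+\delta(x^0+te_m)\big)\le g(x)+\delta g(x^0+te_m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:centers}]
As before, we work with $\cX=L\cS R$, where $L=\diag(l)$ and $R=\diag(r)$. Here $R$ may be singular. By Proposition~\ref{prop:source} and $\cX=-\cX$, a matrix $C$ is a center if and only if $|C+X|\le g(x)$ for all $X\in\cX$.

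\emph{Step 1: the first inclusion.} Lemma~\ref{lem:gauge}(a) gives $\theta>0$. Put $\bar L=(L^2+L_m^2)^{1/2}$ and $\bar R=(R^2+R_m^2)^{1/2}$. Their diagonal entries are $\max\{l_a,l_m\}$ and $\max\{r_b,r_m\}$. For $C\in\cC_m$ and $X\in\cX$, the Cauchy--Schwarz inequality yields
\[
u^\top(C+X)v\le\|L_mu\|\|R_mv\|+\|Lu\|\|Rv\|\le\|\bar Lu\|\|\bar Rv\|.
\]
Thus $C+X\in\bar L\cS\bar R$ by \eqref{eq:member}. Proposition~\ref{prop:maj}(c) gives $\sigma(C+X)\prec_w\bar x$ and $\sigma(X)\prec_wx$. Apply the triangle inequality for Ky Fan norms to $\theta C+X=\theta(C+X)+(1-\theta)X$. We obtain $\sigma(\theta C+X)\prec_wx+\theta(\bar x-x)$, and hence $|\theta C+X|\le g(x)$.

\emph{Step 2: the first $m$ rows and columns of a center vanish.} Suppose that a center has a nonzero entry in position $(a,b)$, with $i\coloneqq\min\{a,b\}\le m$. The set of centers is convex and invariant under sign changes of rows and columns. By averaging, $ce_ae_b^\top$ is a center for some $c>0$.

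Let $X_0\in\cX$ be the rectangular diagonal matrix with diagonal $x$, and put $j\coloneqq\max\{a,b\}$. We compare the singular values of $X_0+ce_ae_b^\top$ with $x$. If $j=i$ or $j>n$, only $x_i$ changes, and it strictly increases. Otherwise, $x_i$ and $x_j$ are replaced by the singular values $s_1\ge s_2$ of $\left[\begin{smallmatrix}x_i&c\\0&x_j\end{smallmatrix}\right]$. These satisfy
\[
s_1>x_i,\qquad s_1+s_2=\sqrt{(x_i+x_j)^2+c^2}>x_i+x_j.
\]
In each case, since $x_i\ge x_m$, there is $t>0$ with
\[
x+te_m\prec_wx+te_i\prec_w\sigma(X_0+ce_ae_b^\top).
\]
Hence $|X_0+ce_ae_b^\top|>g(x)$, a contradiction.

\emph{Step 3: the second inclusion.} Let $C$ be a center. Delete the first $m-1$ rows and columns of $C,L,R$ to obtain $C',L',R'$. For a contraction $S'$ of the size of $C'$, take $S=\diag(I_{m-1},S')$. By Step~2,
\[
C+LSR=\diag(x_1,\ldots,x_{m-1},\,C'+L'S'R').
\]
This matrix has norm at most $g(x)$. Lemma~\ref{lem:gauge}(b) therefore forces $\sigma_1(C'+L'S'R')\le l_mr_m$ for all such $S'$. If $r_m=0$, we conclude that $C=0$.

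Let $r_m>0$, and let $u,v$ be vectors whose first $m-1$ entries vanish. Maximizing over $S'$ gives
\[
u^\top Cv+\|Lu\|\|Rv\|\le l_mr_m\|u\|\|v\|.
\]
With $a=\|L_mu\|$, $b=\|R_mv\|$, $\xi=l_m\|u\|$, and $\eta=r_m\|v\|$, this becomes
\[
u^\top Cv\le\xi\eta-\sqrt{(\xi^2-a^2)(\eta^2-b^2)}.
\]
The numbers $u^\top Cv$, $a$, and $b$ do not depend on the first $m$ entries of $u$ and $v$. Fix $\omega>0$, and vary the $m$th entries so that $\eta=\omega\xi$ and $\xi\to\infty$. The right-hand side tends to $\frac12(\omega a^2+b^2/\omega)$. Taking the infimum over $\omega$ gives $u^\top Cv\le\|L_mu\|\|R_mv\|$. By the same independence, this holds for all $u,v$. Hence $C\in\cC_m$ by \eqref{eq:member}. This proves (a), and (b) follows by computing the ranks of $L_m$ and $R_m$.

\emph{Step 4: part (c).} For these norms, a small increase of $x_i$ increases $g(x)$ exactly when $x_i\ge x_j$. So $m$ is the last index with $x_m=x_j$. The vectors $x$ and $\bar x$ share their first $j$ entries, which gives $\theta=1$. If $x_j>0$, then $l_m=l_j$ and $r_m=r_j$. If $x_j=0$, then $R_m=R_j=0$. In both cases $\cC_m=\cC_j$.
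\end{proof}

Both theorems also apply to $\Theta_L\ZP\Theta_R$ when $\Theta_L$ has full row rank. By \eqref{eq:member}, this set is again of the form \eqref{eq:param}, with factors $(\Theta_LL^2\Theta_L^\top)^{1/2}$ and $(\Theta_R^\top R^2\Theta_R)^{1/2}$.

\section{Applications to data-driven modeling and control}\label{sec:app}

Consider data satisfying $Y_+=Z_{\rm true}^\top X_-+W$. The regressor $X_-\in\R^{p\times T}$ collects past inputs and outputs and has full row rank. The noise is unknown but satisfies $WW^\top\le\Phi$ for a given $\Phi$. The data-consistent parameters form the set $\ZP$ with
\[
\Pi=\begin{bmatrix}\Phi-Y_+Y_+^\top&Y_+X_-^\top\\X_-Y_+^\top&-X_-X_-^\top\end{bmatrix}\in\pmb\Pi^-_{q,p};
\]
see \cite{vWCET,SvWC}. Here $\hat Z$ is the least-squares estimate, $L^2=(X_-X_-^\top)^{-1}$, and $R^2=\Phi-EE^\top$, where $E=Y_+-\hat Z^\top X_-$ is the residual.

\subsection{All best worst-case estimates}

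By Theorem~\ref{th:centers}(c) and \eqref{eq:member}, an estimate $Z$ minimizes the worst-case error in the Ky Fan $j$-norm if and only if
\[
\begin{bmatrix}L_j^2&Z-\hat Z\\(Z-\hat Z)^\top&R_j^2\end{bmatrix}\ge0.
\]
This inequality is linear in $Z$. Whether an optimal estimate with prescribed zeros or other affine structure exists is thus a semidefinite feasibility problem. In the nuclear norm, least squares is the only optimal estimate.

\subsection{Prior knowledge and models with few parameters}

Suppose that $k$ scalar properties of the true system can be learned exactly, in addition to the data. Whichever continuous functions are chosen, two data-consistent systems at distance at least $2\alpha_k$ share their values. The linear functions in Theorem~\ref{th:widths}(c) leave a diameter of at most $2\kappa\alpha_k$. In the worst case, continuous nonlinear information therefore gains at most a factor $\kappa\le2$ over linear information. Likewise, the affine family in Theorem~\ref{th:widths}(c) is optimal within the factor $\kappa$ among all affine models with $k$ uncertain parameters.

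\subsection{Evaluating the bounds}

For the Schatten $s$-norm with $s<\infty$, the number $\beta_k$ can be computed without listing diagrams. Pad $l$ and $(r_1,\ldots,r_h)$ with zeros to length $p+h$. On the enlarged square grid, the greedy rule turns each Young diagram $\lambda\subseteq G$ into a permutation. Conversely, a permutation whose diagram is a Young diagram $\lambda'$ restricts on $G$ to $\pi_{\lambda'\cap G}$. These permutations are the $132$-avoiding ones, and the size of the diagram is the number of inversions \cite{Manivel}.

In such a permutation, the rooks above the rook of the last column lie to the right of those below it. This gives $\beta_k^s=Q(0,0,p+h,k)$, where $Q(a,b,0,k)=0$ and
\[
Q(a,b,d,k)=\min\big\{(l_{a+i}r_{b+d})^s+Q(a,b+d-i,i-1,k_1)+Q(a+i,b,d-i,k_2)\big\}.
\]
The minimum is over $i\in[1,d]$ and integers $k_1,k_2\ge0$ with $k_1+k_2+i(d-i)=k$. For $k\le ph$, the number of operations is polynomial in $p$ and $h$.

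\subsection{Example}

Let $L=\diag(4,1)$ and $R=\diag(3,1)$. The weights are $12,4,3,1$, and the condition in Theorem~\ref{th:widths}(b) holds for $k=0,1,2,3$. For every unitarily invariant norm, the widths are therefore exactly
\[
\rho_0=g(12,1),\qquad\rho_1=g(4,3),\qquad\rho_2=g(3,0),\qquad\rho_3=g(1,0).
\]
In the spectral norm, the Chebyshev centers are the matrices $\hat Z+ce_2e_2^\top$ with $c^2\le(16-1)(9-1)=120$. In the nuclear norm, the only center is $\hat Z$.

\section{Conclusions}\label{sec:con}

The radius formula of \cite{SvWC} is the first term of a sequence, indexed by the size of a Rothe diagram, that gives all widths $\rad_k$ and $\frac12\diam_k$ of a matrix ellipsoid within a factor of $2$ in every unitarily invariant norm. We have also found the affine hull of the set of Chebyshev centers for all these norms, and the set itself for Ky Fan and Schatten norms. It remains open to determine the exact widths when $\alpha_k<\beta_k$, and the exact set of centers when $\theta<1$.

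\begin{thebibliography}{99}

\bibitem{AGM} M.~Akian, S.~Gaubert, A.~Marchesini, Tropical bounds for eigenvalues of matrices, \emph{Linear Algebra Appl.} 446 (2014), 281--303.

\bibitem{AFT} M.~Anoussis, V.~Felouzis, I.\,G.~Todorov, $s$-numbers of elementary operators on $C^*$-algebras, \emph{J. Operator Theory} 66 (2011), 235--260.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{DHM} R.\,A.~DeVore, R.~Howard, C.~Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.} 63 (1989), 469--478.

\bibitem{DKV} J.\,J.~Duistermaat, J.\,A.\,C.~Kolk, V.\,S.~Varadarajan, Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups, \emph{Compositio Math.} 49 (1983), 309--398.

\bibitem{Frankl} P.~Frankl, The shifting technique in extremal set theory, in \emph{Surveys in Combinatorics 1987}, Cambridge University Press, 1987, 81--110.

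\bibitem{HPV} A.~Hinrichs, J.~Prochno, J.~Vyb\'iral, Gelfand numbers of embeddings of Schatten classes, \emph{Math. Ann.} 380 (2021); arXiv:2011.06554.

\bibitem{KS} T.~Kaminaga, H.~Sasahara, Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control, arXiv:2611.02553, 2026.

\bibitem{Manivel} L.~Manivel, \emph{Symmetric Functions, Schubert Polynomials and Degeneracy Loci}, American Mathematical Society, 2001.

\bibitem{MOA} A.\,W.~Marshall, I.~Olkin, B.\,C.~Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{MS} E.~Miller, B.~Sturmfels, \emph{Combinatorial Commutative Algebra}, Springer, 2005.

\bibitem{Petersen} I.\,R.~Petersen, A stabilization algorithm for a class of uncertain linear systems, \emph{Systems Control Lett.} 8 (1987), 351--357.

\bibitem{Pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

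\bibitem{PS} J.~Prochno, M.~Strzelecki, Approximation, Gelfand, and Kolmogorov numbers of Schatten class embeddings, arXiv:2103.13050, 2021.

\bibitem{SvWC} A.~Shakouri, H.\,J.~van Waarde, M.\,K.~Camlibel, Chebyshev centers and radii for sets induced by quadratic matrix inequalities, arXiv:2403.05315, 2024.

\bibitem{SvWC26} A.~Shakouri, H.\,J.~van Waarde, M.\,K.~Camlibel, Experiment design for set-membership identification: From prior knowledge to universal inputs, arXiv:2607.00844, 2026.

\bibitem{vWCET} H.\,J.~van Waarde, M.\,K.~Camlibel, J.~Eising, H.\,L.~Trentelman, Quadratic matrix inequalities with applications to data-based control, \emph{SIAM J. Control Optim.} 61 (2023), 2251--2281.

\bibitem{vWCM} H.\,J.~van Waarde, M.\,K.~Camlibel, M.~Mesbahi, From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma, \emph{IEEE Trans. Automat. Control} 67 (2022), 162--175.

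\end{thebibliography}

\end{document}
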